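\documentclass[reqno,a4paper,10pt]{amsart}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ass}{A}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathrm W}
\newcommand{\dW}{\mathrm d_{\mathrm W}^{(s)}}
\newcommand{\cM}{|\mathcal M|}
\newcommand{\cN}{|\mathcal N|}
\newcommand{\eps}{\varepsilon}
\newcommand{\kb}{\bar\kappa}
\newcommand{\sD}{\mathsf D}
\newcommand{\sR}{\mathsf R}
\newcommand{\sq}{\mathsf q}
\newcommand{\de}{\,\mathrm d}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title[Sharp Gaussian rates for trained quantum neural networks]{Second-order expansion and sharp rates for the Gaussian limit of trained quantum neural networks}
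\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider a quantum neural network on $m$ qubits which measures a sum of single-qubit observables and is trained by gradient flow. Melchor Hernandez, Girardi, Pastorello and De Palma [arXiv:2412.03182] bounded a truncated Wasserstein distance between its output and a Gaussian process, uniformly in time. Their bound is of order $m^{-1/4}\log m$ at bounded depth, and they asked for the true size of the corrections. We answer this question. We couple the whole training trajectory to an explicit quadratic polynomial of Gaussian variables, with an error of order $1/m$ in every $L^p$. This identifies the term of order $m^{-1/2}$ in the quadratic Wasserstein distance. That term vanishes when the circuit ends with rotations whose generators anticommute with the measured observables. The distance is then $O(1/m)$ at each fixed time, and uniformly in time on the test inputs. On all inputs together, the optimal time-uniform rate for such circuits is $m^{-\min\{1,\kappa/(2\kappa-2)\}}$, where $\kappa$ is the condition number of the neural tangent kernel on the training set. The upper bounds hold at finite width, allow the depth to grow, and need no truncation.
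\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}

Quantum machine learning asks whether quantum devices can help to extract patterns from data. Among its most studied models are quantum neural networks: parametric circuits whose output is the expectation value of an observable, and whose parameters are fitted to labelled examples by gradient methods. The fitting problem is not convex. For classical networks it becomes solvable at large width, where training is governed by the neural tangent kernel and the trained output is approximately Gaussian \cite{JGH,Lee}.

We consider circuits with $m$ qubits and $L$ layers whose output $f(\Theta,x)$ is the sum of $m$ single-qubit expectation values, divided by a normalization $N=N(m)$. Abedi, Beigi and Taghavi \cite{ABT} proved that such circuits train in the lazy regime at constant depth. Girardi and De Palma \cite{GDP} allowed the depth to grow and proved that the trained output converges in distribution to a Gaussian process. Melchor Hernandez, Girardi, Pastorello and De Palma made this quantitative. Their main result \cite[Theorem 5.2]{MGPD} bounds the truncated Wasserstein distance of order $1$ to the Gaussian process, on a finite set of inputs and at all times, by a constant times
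\begin{equation}\label{eq:old}
\mathsf B=\frac{L^2m^{9/4}\cM^{11/2}\cN^{9/2}}{N^5}\,(1+\log N),
\end{equation}
where $\cM$ and $\cN$ are the maximal sizes of the future and past light cones. By \emph{bounded depth} we shall mean $L=O(1)$ and $N\asymp\sqrt m$; in this case $\mathsf B\asymp m^{-1/4}\log m$. In \cite[Section 8]{MGPD} they ask for lower bounds on the distance, or for the asymptotic scaling of the corrections.

To our knowledge, \eqref{eq:old} is the best published bound for the trained model. Related works treat a Berry--Esseen theorem for wide circuits \cite{Benn} and the lazy training of physics-informed circuits \cite{MD}. Very deep circuits form a different regime, for which a Gaussian limit is proved in \cite{GLC} and perturbative corrections are discussed in \cite{Rad}. For classical networks at initialization, rates of order $1/\text{width}$ and Edgeworth expansions are known \cite{FHMNP,Tre,Cel}. These results use the fact that the output is Gaussian conditionally on the hidden layers, which has no counterpart here. For trained classical networks, Wasserstein bounds are given in \cite{MAT,Mos}; the bound of \cite{Mos} has order $(\log(\text{width})/\text{width})^{1/2}$ for finitely many steps. Corrections to the classical training dynamics are computed in \cite{HY,DG}.

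\subsection{Our results}
We state the results here at bounded depth, for a fixed number of inputs and a uniformly nondegenerate covariance at initialization. The formal statements hold at general depth, with $m^{-1/2}$ replaced by a parameter $\rho\le C\cM\cN^2/N$. Write $F(\Theta_t)$ for the vector of outputs at time $t$, $Z_t$ for the Gaussian process of \cite{MGPD}, and $\W_p$ for the Wasserstein distance of order $p$.

\begin{thm}[Second-order expansion, informal statement]
There is an explicit process $Q_t$ of size $O(m^{-1/2})$, quadratic in finitely many Gaussian variables, such that for every $p<\infty$ and a suitable coupling
\[
\Big\|\sup_{t\ge0}|F(\Theta_t)-Z_t-Q_t|\Big\|_{L^p}=O(1/m).
\]
At each fixed time, $\W_2(F(\Theta_t),Z_t)=\Delta_t+O(1/m)$, where $\Delta_t$ is the norm of an explicit projection of $Q_t$. On the test inputs the corresponding formula holds uniformly in time.
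\end{thm}

See Theorems \ref{thm:exp} and \ref{thm:lead}. The leading term $\Delta_t$ can be of order $m^{-1/2}$. It vanishes, however, for \emph{odd} networks, namely those whose output changes sign under some translation of the parameters. Every circuit becomes odd if one appends a layer of rotations whose generators anticommute with the measured observables. Such a layer also enforces the centering of the output that is assumed in \cite{MGPD}.

\begin{thm}[Sharp rates, informal statement]
Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of the neural tangent kernel on the training set, and let $\kappa=\lambda_n/\lambda_1$. For an odd network and all $t\ge0$,
\begin{equation}\label{eq:informal}
\W_p(F(\Theta_t),Z_t)\le C\left(\frac1m+\min\left\{\frac{e^{-\lambda_1t}}{\sqrt m},\ \frac{e^{(\lambda_n-2\lambda_1)t}}{m}\right\}\right).
\end{equation}
On the test inputs the second term can be omitted. For each $\kappa\ge1$ there are odd networks for which \eqref{eq:informal} is attained, up to constants, at every time. Hence the optimal time-uniform rate for odd networks is $1/m$ if $\kappa\le2$, and $m^{-\kappa/(2\kappa-2)}$ if $\kappa>2$.
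\end{thm}

See Theorems \ref{thm:upper} and \ref{thm:lower}. The condition number enters for the following reason. The empirical tangent kernel fluctuates by $m^{-1/2}$, and this moves the trajectory by $m^{-1/2}$ even for odd networks. A centered perturbation changes a nondegenerate Gaussian law only at second order. On the training inputs, though, the Gaussian law collapses, at different speeds in different directions. The fluctuation feeds the slowest direction into the fastest one, where it becomes visible at times of order $\log m$.

The main step of the proof is a joint coupling of the output and the empirical kernel at initialization, with error $1/m$ (Proposition \ref{prop:init}). It uses the Malliavin--Stein method with iterated covariance identities \cite{NP,NPcum}, Hessian bounds as in second-order Poincar\'e inequalities \cite{Cha}, and transport along a Gaussian interpolation as in \cite{LNP}. Its quadratic term is the classical Cornish--Fisher correction. For sums of independent variables, exact constants and faster rates in transport distances are studied in \cite{Rio,Bob,Fat,Bon}. Here the summands are dependent, and the covariance of the kernel may be arbitrarily degenerate.

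Section \ref{sec:prelim} describes the model, and Section \ref{sec:gauss} collects the Gaussian tools. Section \ref{sec:main} states the results. Section \ref{sec:init} treats the initialization, Section \ref{sec:train} the trained network, and Section \ref{sec:lower} the lower bounds. Section \ref{sec:concl} lists some open problems.

\begin{table}[t]
\caption{Main notation.}
\begin{tabular}{lll}
\toprule
Symbol&Description&Introduced in\\
\midrule
$d$, $n$&numbers of inputs and of training inputs&Section \ref{sub:net}\\
$F$, $\Sigma$&vector of outputs and its covariance at initialization&Section \ref{sub:net}\\
$\hat K$, $K$&empirical and analytic neural tangent kernels&\eqref{eq:kernels}\\
$\hat T$, $T$&tensor driving the empirical kernel, and its mean&\eqref{eq:kernels}\\
$\lambda,\Lambda,\kappa,\kb$&spectral parameters of $K$&\eqref{eq:params}\\
$\eps$, $\rho$&small parameters, of order $m^{-1/2}$ at bounded depth&\eqref{eq:params}\\
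$Z_t$, $Q_t$&Gaussian process and its correction&\eqref{eq:Zt}, \eqref{eq:Qt}\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm of a vector and the operator norm of a matrix or multilinear map. For a random element $U$ we set $\|U\|_p=(\E|U|^p)^{1/p}$. The standard deviation of a scalar $U$ is $\sigma(U)$.

\subsection{Training data and quantum neural networks}\label{sub:net}
The inputs are $x_1,\dots,x_d$. The first $n\ge1$ are the training inputs, with labels $Y\in\R^n$, and the others are the test inputs. Let $\iota:\R^n\to\R^d$ be the inclusion of the first $n$ coordinates, and set $\Pi=\iota\iota^T$, $\Pi^\perp=I-\Pi$ and $y=\iota Y$. The model is that of \cite{GDP,MGPD}.

\begin{ass}\label{A1}
The circuit $\mathcal U(\Theta,x)$ has $L$ layers. Layer $\ell$ applies to each of the $m$ qubits a gate $e^{-\mathrm i\theta_i\mathcal G_i}$ with its own parameter, where $\mathcal G_i=\mathcal G_i^\dagger=\mathcal G_i^{-1}$. It then applies a product $\mathcal V_\ell(x)$ of one- and two-qubit gates on fixed disjoint sets of qubits. The output is
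\[
f(\Theta,x)=\frac1N\sum_{k=1}^mf_k(\Theta,x),\qquad f_k(\Theta,x)=\langle0^m|\,\mathcal U(\Theta,x)^\dagger\mathcal O_k\,\mathcal U(\Theta,x)\,|0^m\rangle,
\]
where $\mathcal O_k$ is a traceless observable on the qubit $k$ with norm at most $1$.
\end{ass}

Let $F(\Theta)=(f(\Theta,x_a))_{a\le d}$. When the argument of a function of $\Theta$ is omitted, it is the random initial value $\Theta_0$.

\begin{ass}\label{A2}
The entries of $\Theta_0$ are independent and uniform on $[0,\pi]$, and $\E f_k(\Theta_0,x_a)=0$ for all $k,a$. The matrix $\Sigma=\E FF^T$ is invertible and has diagonal entries at most $1$.
\end{ass}

The invertibility of $\Sigma$ is also needed in \cite{MGPD}, whose constants involve $|\Sigma^{-1}|$. Throughout, $C$ and $c$ are positive constants depending only on $d$, on upper bounds for $|Y|$ and $|\Sigma^{-1}|$, and on the order of the moment or derivative being estimated. They do not depend on $m$, $L$ or $t$.

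\subsection{Light cones}
Let $\mathcal N_k\subset\{1,\dots,Lm\}$ be the extended past light cone of the qubit $k$ \cite[Section 2.3]{MGPD}. We use only three properties of these sets. The function $f_k(\cdot,x)$ depends only on $(\theta_i)_{i\in\mathcal N_k}$; each $\mathcal N_k$ has at most $\cN$ elements; and each index $i$ lies in at most $\cM$ of them.

In each single parameter, $f_k$ is a linear combination of $1$, $\cos2\theta_i$ and $\sin2\theta_i$. Its derivative in $\theta_i$ is therefore the difference of its values at $\theta_i\pm\pi/4$. Consequently
\begin{equation}\label{eq:fourier}
f_k(\cdot,x)\in\operatorname{span}\big\{e^{2\mathrm i\ip{\nu,\Theta}}:\nu\in\{-1,0,1\}^{\mathcal N_k}\big\},\qquad|\partial^\alpha f_k|\le2^{|\alpha|}.
\end{equation}

\subsection{The neural tangent kernel and the Gaussian process}
Let $J$ be the Jacobian of $F$ with respect to $\Theta$, and define
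\begin{equation}\label{eq:kernels}
\hat K=JJ^T,\qquad\hat T_{abc}=\ip{\nabla\hat K_{ab},\nabla F_c},\qquad K=\E\hat K,\qquad T=\E\hat T.
\end{equation}
We write $T[v]$ for the matrix $(\sum_cT_{abc}v_c)_{ab}$. Parseval's identity and \eqref{eq:fourier} give $4\Sigma\preceq K\preceq4\cN\Sigma$ (cf.\ \cite{GDP}). In particular, the training block $K_X=\iota^TK\iota$ is invertible. Let $\lambda_1\le\dots\le\lambda_n$ be its eigenvalues, with orthonormal eigenvectors $v_1,\dots,v_n$, and set
\begin{equation}\label{eq:params}
\lambda=\lambda_1,\quad\Lambda=|K|,\quad\kappa=\frac{\lambda_n}{\lambda},\quad\kb=\frac\Lambda\lambda,\quad\eps=\frac{\cM\cN}{N},\quad\rho=\kb\,\eps.
\end{equation}
We shall use without comment that $\Lambda\ge\lambda\ge c$ and $1\le\kb\le C\cN$.

\begin{ass}\label{A3}
We have $\rho\,(1+\log m)\le1$.
\end{ass}

The parameters follow the gradient flow of $\frac12|\Pi(F(\Theta)-y)|^2$, with the learning rate absorbed into the time. The residual $r_t=F(\Theta_t)-y$ then satisfies
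\begin{equation}\label{eq:flow}
\dot\Theta_t=-J(\Theta_t)^T\Pi r_t,\qquad\dot r_t=-\hat K(\Theta_t)\Pi r_t,\qquad\frac{\mathrm d}{\mathrm dt}\hat K(\Theta_t)=-\hat T(\Theta_t)[\Pi r_t].
\end{equation}
Let $Z$ be a centered Gaussian vector with covariance $\Sigma$. The Gaussian process of \cite[Theorem 5.2]{MGPD} is
\begin{equation}\label{eq:Zt}
Z_t=y+A_t(Z-y),\qquad A_t=e^{-tK\Pi}=I-H(I-e^{-tK_X})\iota^T,\qquad H=K\iota K_X^{-1}.
\end{equation}
We have $\iota^TH=I$, and $|H|^2\le\kb$ because $K^2\preceq\Lambda K$. Hence
\begin{equation}\label{eq:At}
|A_t|\le2\sqrt{\kb},\qquad\iota^TA_t=e^{-tK_X}\iota^T,\qquad|\Pi A_t|\le e^{-\lambda t},\qquad A_t\Pi^\perp=\Pi^\perp.
\end{equation}

\subsection{Wasserstein distances}
The distance $\W_p(X,X')$ is the infimum of $\|X-X'\|_p$ over all couplings. For $s>0$, the truncated distance $\dW(X,X')$ is the infimum of $\E\min\{|X-X'|,s\}$, so $\dW\le\W_1\le\W_p$. We need the following consequence of the continuity equation, which is \cite[Theorem 8.3.1]{AGS} applied to the vector field $\E[w_u\mid X_u=\cdot\,]$.

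\begin{lem}\label{lem:vel}
Let $1<p<\infty$, and let $X_u$ and $w_u$, $u\in[u_0,u_1]$, be random vectors depending continuously on $u$ in $L^p$. Suppose that $\frac{\mathrm d}{\mathrm du}\E h(X_u)=\E\ip{w_u,\nabla h(X_u)}$ for all $h\in C_c^\infty$. Then $\W_p(X_{u_0},X_{u_1})\le\int_{u_0}^{u_1}\|w_u\|_p\de u$.
\end{lem}

We call such a $w_u$ a \emph{velocity} of $X_u$.

\section{Some facts of Gaussian calculus}\label{sec:gauss}

Let $g,g'$ be independent standard Gaussian vectors, let $\sD$ be the gradient in $g$, and write $\bar u=\sqrt{1-u^2}$. For smooth functions $U,U'$ of $g$ with polynomially bounded derivatives, set
\[
\sR U(g)=\int_0^1\E_{g'}\big[(\sD U)(ug+\bar ug')\big]\de u,\qquad\Gamma(U,U')=\ip{\sR U,\sD U'}.
\]
The operator $\sR$ is the operator $-DL^{-1}$ of Malliavin calculus. By \cite[Section 2.9]{NP} and the chaos expansion,
\begin{equation}\label{eq:cov}
\Cov(U,U')=\E\,\Gamma(U,U'),\qquad\|\sR U\|_2\le\sigma(U).
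\end{equation}
For centered $U$ and even $p$, the choice $U'=U^{p-1}$ and H\"older's inequality give
\begin{equation}\label{eq:mom}
\|U\|_p^2\le(p-1)\|\Gamma(U,U)\|_{p/2}.
\end{equation}
We also use the Maurey--Pisier inequality \cite[Theorem 2.2]{Pis}, which extends to Lipschitz functions:
\begin{equation}\label{eq:MP}
\|U-\E U\|_p\le\tfrac\pi2\sqrt p\,\|\sD U\|_p,\qquad p\ge1.
\end{equation}

To apply these facts, we realize the initial parameters as $\theta_i=\pi\Phi(g_i)$, where $\Phi$ is the standard normal distribution function. All derivatives of $\Phi$ are bounded. In particular, $|\sD U|\le C|\nabla U|$ for any function $U$ of $\Theta$.

\section{Main results}\label{sec:main}

Assumptions A\ref{A1}--A\ref{A3} are in force from now on. Let $(Z,G)$ be a centered Gaussian pair with the same covariance as $(F,\hat K-K)$. For $z,r\in\R^d$ and a $d\times d$ matrix $E$, define
\begin{align}
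\sq(z)&=\tfrac16\,\E\Big[F\big(\ip{F,\Sigma^{-1}z}^2-\ip{F,\Sigma^{-1}F}\big)\Big],\nonumber\\
\Psi_t(r,E)&=-\int_0^tA_{t-\tau}\Big(E-T\Big[\int_0^\tau\Pi A_ur\de u\Big]\Big)\Pi A_\tau r\de\tau,\nonumber\\
Q_t&=A_t\,\sq(Z)+\Psi_t(Z-y,G).\label{eq:Qt}
\end{align}
Thus $Q_t$ accounts for the skewness of the initial output, the fluctuation of the initial kernel, and the drift of the kernel during training.

\begin{thm}[Second-order expansion, formal statement]\label{thm:exp}
For every $p\in[1,\infty)$ we have $\|\sup_t|Q_t|\|_p\le C\rho$, and there is a coupling of $\Theta_0$ and $(Z,G)$ such that
\[
\Big\|\sup_{t\ge0}|F(\Theta_t)-Z_t-Q_t|\Big\|_p\le C\rho^2.
\]
\end{thm}
\begin{proof}See Section \ref{sub:exp}.\end{proof}

\begin{thm}[Leading term of the distance]\label{thm:lead}
Let $P$ be the restriction to a set of coordinates, and suppose that $\Cov(PZ_t)\succeq\eta I$ with $\eta>0$. Let $\Delta_t$ be the norm of the orthogonal projection in $L^2$ of $PQ_t$ onto
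\[
\{\nabla\varphi(PZ_t):\varphi\text{ a polynomial of degree at most }3\}.
\]
Then $|\W_2(PF(\Theta_t),PZ_t)-\Delta_t|\le C'\rho^2$, where $C'$ may also depend on $\eta$ and on an upper bound for $\kb$. If $P$ selects only test inputs, one can take $\eta=|\Sigma^{-1}|^{-1}$ for all $t\ge0$.
\end{thm}
\begin{proof}See Section \ref{sub:lead}.\end{proof}

Set $\beta_t=\|\E[Q_t\mid Z]\|_2$, so that $\Delta_t\le\beta_t\le C\rho$. For given $\Sigma$, $K$ and $Y$, the polynomial $\E[Q_t\mid Z]$ depends linearly on the three tensors $\E F^{\otimes3}$, $\E[\hat K\otimes F]$ and $T$.

\begin{defn}
The network is \emph{odd} if there is $\Theta_*$ such that $F(\Theta+\Theta_*)=-F(\Theta)$ for all $\Theta$.
\end{defn}

The translation by $\Theta_*$ preserves the law of $\Theta_0$ modulo $\pi$, fixes $\hat K$, and changes the signs of $F$ and $\hat T$. For an odd network the three tensors therefore vanish: $\sq=0$, $T=0$, $G$ is independent of $Z$, and $\beta_t=0$. A network is odd whenever $\mathcal V_L=I$ and each generator of the last layer anticommutes with the observable on its qubit. Indeed, adding $\pi/2$ to the parameters of that layer replaces each $\mathcal O_k$ by $\mathcal G_i\mathcal O_k\mathcal G_i=-\mathcal O_k$.

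\begin{thm}[Convergence of the trained network, formal statement]\label{thm:upper}
For every $p\in[1,\infty)$ and $t\ge0$,
\begin{align}
\W_p(F(\Theta_t),Z_t)&\le C\Big(\beta_t+\rho^2+\min\big\{\rho\,e^{-\lambda_1t},\ \rho^2e^{(\lambda_n-2\lambda_1)t}\big\}\Big),\label{eq:upall}\\
\W_p(\Pi^\perp F(\Theta_t),\Pi^\perp Z_t)&\le C(\beta_t+\rho^2).\label{eq:uptest}
\end{align}
If the network is odd, then $\beta_t=0$ and
\begin{equation}\label{eq:upodd}
\sup_{t\ge0}\W_p(F(\Theta_t),Z_t)\le C\rho^{\alpha(\kappa)},\qquad
\alpha(\kappa)=\begin{cases}2&\text{if }\kappa\le2,\\ \kappa/(\kappa-1)&\text{if }\kappa>2.\end{cases}
\end{equation}
\end{thm}
\begin{proof}See Section \ref{sub:upper}.\end{proof}

\begin{thm}[Lower bounds]\label{thm:lower}
Let $s>0$.
\begin{enumerate}
\item[(i)] Consider any odd network with $\kappa\ge2$, and let $\gamma=\sigma(\ip{\iota v_n,\hat K\iota v_1})/\lambda_n$. For all $t\ge1/\lambda_1$,
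\[
\dW(F(\Theta_t),Z_t)\ge c\min\big\{\gamma e^{-\lambda_1t},\ \gamma^2e^{(\lambda_n-2\lambda_1)t}\big\}-C(1+1/s)\rho^2.
\]
\item[(ii)] Fix $\kappa\ge1$, $Y\in\R^2$ and $p\in[1,\infty)$. For all large even $m$ there is an odd network with $L=1$, $d=3$, $n=2$, $\lambda_1=4/\kappa$, $\lambda_2=4$ and $\rho=2\kappa/\sqrt m$ such that, for all $t\ge0$,
\[
\dW(F(\Theta_t),Z_t)\asymp\W_p(F(\Theta_t),Z_t)\asymp\frac1m+\min\left\{\frac{e^{-\lambda_1t}}{\sqrt m},\ \frac{e^{(\lambda_2-2\lambda_1)t}}m\right\}.
\]
The implied constants do not depend on $m$ or $t$. The supremum over $t$ is of order $m^{-\alpha(\kappa)/2}$.
\item[(iii)] For all large $m$ divisible by $3$ there is a network with $L=2$ and $d=n=1$ such that $\W_2(F(\Theta_0),Z_0)=\sqrt{24/(125\,m)}+O(1/m)$. Thus $\beta_t$ cannot be removed from \eqref{eq:upall}.
\end{enumerate}
\end{thm}
\begin{proof}See Section \ref{sec:lower}.\end{proof}

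\begin{rem}[Comparison at general depth]
The normalization of \cite{MGPD} is $\max_a\Sigma_{aa}=1$ with $N\ge1$, and it implies $N^2\le m\cM\cN$. Substituting into \eqref{eq:old} gives
\[
\mathsf B^4\ge\cM^{13}\cN^9/N^2\ge c\rho^2.
\]
If $\mathsf B\le1$, then also $m\le N^{20/9}$ and $\cM\cN^2\le N^{4/9}$, so $\rho\le Cm^{-1/4}$ and $\rho(1+\log m)\le C\sqrt\rho\le C\mathsf B$. Hence A\ref{A3} holds whenever $\mathsf B\le c$. In this whole range, the error in Theorem \ref{thm:exp} is $O(\mathsf B^4)$, and the right-hand side of \eqref{eq:upall} is $O(\mathsf B^2)$.
\end{rem}

\section{Expansion at initialization}\label{sec:init}

\subsection{Estimates for local sums}

\begin{defn}
Let $j\in\{1,2\}$. A function of $g$ is \emph{local of order $j$} if it is a constant plus a finite sum $\sum_\alpha c_\alpha U_\alpha$ with the following properties. Each $U_\alpha$ depends only on the coordinates in a set $I_\alpha$ of at most $j\cN$ elements. Its partial derivatives of each order $k\ge1$ are bounded by a constant $C_k$. Finally,
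\begin{equation}\label{eq:local}
\sum_{\alpha:\,i\in I_\alpha}|c_\alpha|\le C\,\frac{\eps^j}{\cN}\qquad\text{for every }i.
\end{equation}
\end{defn}

By \eqref{eq:fourier}, each $F_a$ is local of order $1$. If $U$ and $U'$ are local of order $1$, then
\[
\Gamma(U,U')=\sum_{\alpha,\alpha'}\ \sum_{i\in I_\alpha\cap I'_{\alpha'}}c_\alpha c'_{\alpha'}\,(\sR U_\alpha)_i\,(\sD U'_{\alpha'})_i
\]
is local of order $2$. Indeed, each term depends only on $I_\alpha\cup I'_{\alpha'}$. The terms for which this set contains a given index have total weight at most $2(C\eps/\cN)\cdot\cN\cdot(C\eps/\cN)$. The same count shows that $\hat K_{ab}$ is local of order $2$.

\begin{lem}\label{lem:hess}
If $U$ is local of order $j$, then $|\sD^2U|\le C\eps^j$ and $|\sD\sR U|\le C\eps^j\cN^{-1/2}$ everywhere. Moreover, $|\nabla^2F_a|\le C\eps$ and $|\nabla^2\hat K_{ab}|\le C\eps^2$ everywhere.
\end{lem}
\begin{proof}
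Let $v_\alpha,w_\alpha$ be the restrictions of two vectors $v,w$ to $I_\alpha$. The bounds on the second derivatives give $|\ip{\sD^2U_\alpha v,w}|\le C\cN|v_\alpha||w_\alpha|$. An integration by parts in $g'$ gives
\[
|\partial_v\ip{\sR U_\alpha,w}|=\Big|\int_0^1\frac u{\bar u}\,\E_{g'}\big[\ip{g',v_\alpha}\ip{(\sD U_\alpha)(ug+\bar ug'),w_\alpha}\big]\de u\Big|\le C\cN^{1/2}|v_\alpha||w_\alpha|.
\]
By Cauchy--Schwarz and \eqref{eq:local}, $\sum_\alpha|c_\alpha||v_\alpha||w_\alpha|\le C\eps^j|v||w|/\cN$. This proves the first two bounds. The decompositions of $F_a$ and $\hat K_{ab}$ have the same properties in the variables $\Theta$, which gives the last two.
\end{proof}

For a function $U$ of $g$, write $\|U\|_{1,p}=\|U\|_p+\|\sD U\|_p$. The next bound involves the actual standard deviations, however small they are. This is what allows degenerate covariances below.

\begin{lem}\label{lem:gamma}
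Let $U$ and $U'$ be local of orders $i$ and $j$. Suppose that $U'$ is a linear combination of $1$, the $F_a$ and the $\hat K_{ab}$. Then $\|\sR U\|_p\le\sigma(U)+C\eps^i$ and
\[
\|\Gamma(U,U')-\Cov(U,U')\|_{1,p}\le C\big(\eps^j\sigma(U)+\eps^i\sigma(U')+\eps^{i+j}\big).
\]
\end{lem}
\begin{proof}
By \eqref{eq:fourier}, all frequencies $\nu$ of $U'$ satisfy $|\nu|^2\le4\cN$. Parseval's identity gives $\|\sD U'\|_2\le C\|\nabla U'\|_2\le C\cN^{1/2}\sigma(U')$. By Lemma \ref{lem:hess}, the functions $|\sR U|$ and $|\sD U'|$ have Lipschitz constants at most $C\eps^i$ and $C\eps^j$. Hence \eqref{eq:cov} and \eqref{eq:MP} yield
\[
\|\sR U\|_p\le\sigma(U)+C\eps^i,\qquad\|\sD U'\|_p\le C\big(\cN^{1/2}\sigma(U')+\eps^j\big).
\]
Now $|\sD\Gamma(U,U')|\le|\sD\sR U||\sD U'|+|\sD^2U'||\sR U|$, so Lemma \ref{lem:hess} gives the claimed bound for the gradient. The bound for $\Gamma(U,U')-\Cov(U,U')$ follows from \eqref{eq:cov} and \eqref{eq:MP}.
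\end{proof}

\begin{lem}\label{lem:conc}
For all $p\ge1$ and $v\in\R^d$,
\[
\|F\|_p\le C,\quad\|\hat K-K\|_p\le C\eps\sqrt\Lambda,\quad\|\hat T-T\|_p\le C\eps^2\sqrt\Lambda,\quad|T[v]|\le C\eps\sqrt{\Lambda\ip{v,Kv}}.
\]
For any constant $c_0>0$, the event $\mathcal E=\{|\hat K-K|+\eps|F-y|\le c_0\lambda\}$ satisfies $\mathbb P(\mathcal E^c)\le Ce^{-c/\rho^2}$, with $c$ depending also on $c_0$.
\end{lem}
\begin{proof}
The first bound follows from \eqref{eq:mom} and Lemma \ref{lem:gamma}. By Lemma \ref{lem:hess}, the map $J$ is $C\eps$-Lipschitz and
\begin{equation}\label{eq:grads}
|\nabla\hat K_{ab}|\le C\eps|J|,\qquad|\nabla\hat T_{abc}|\le C\eps^2|J|.
\end{equation}
Since $\E|J|^2\le d\Lambda$, inequality \eqref{eq:MP} gives $\|J\|_q\le C(\sqrt\Lambda+\eps\sqrt q)$. A second application gives
\[
\eps^2\|F\|_q+\eps\|\hat K-K\|_q+\|\hat T-T\|_q\le C\eps^2\sqrt q\,(\sqrt\Lambda+\eps\sqrt q),
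\]
with $C$ independent of $q\ge1$. This proves the second and third bounds. The fourth is Cauchy--Schwarz applied to $T[v]_{ab}=\E\ip{\nabla\hat K_{ab},J^Tv}$.

For $1\le q\le\rho^{-2}$, the random variable defining $\mathcal E$ has $L^q$ norm at most $C\sqrt q\,\eps\sqrt\Lambda\le C\sqrt q\,\rho\lambda$. Markov's inequality with $q=c/\rho^2$ gives $\mathbb P(\mathcal E^c)\le e^{-q}$. If this $q$ is less than $1$, the tail bound is trivial.
\end{proof}

\subsection{A joint coupling of the output and the kernel}

\begin{prop}\label{prop:init}
For every $p\ge2$ we have $\|\sq(Z)\|_p\le C\eps$, and there is a coupling of $\Theta_0$ and $(Z,G)$ such that
\[
\|F-Z-\sq(Z)\|_p\le C\eps^2,\qquad\|\hat K-K-G\|_p\le C\eps^2\sqrt\Lambda.
\]
\end{prop}

\begin{proof}
\emph{Step 1: reduction.} Let $\xi=\Sigma^{-1/2}F$. Regard $(\hat K-K)/\sqrt\Lambda$ as a vector of $\R^{d^2}$ and write it as $B\xi+U$, with $B$ deterministic and $U$ uncorrelated with $\xi$. By Lemma \ref{lem:conc}, $|B|\le C\eps$. In an orthonormal basis which diagonalizes the covariance of $U$, each coordinate of $U$ is local of order $2$ and has standard deviation at most $C\eps$.

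A coordinate with standard deviation less than $\eps^2$ has $L^p$ norm at most $C\eps^2$, by \eqref{eq:mom} and Lemma \ref{lem:gamma}. So does a Gaussian variable with the same variance. We may therefore discard such coordinates.

Let $V$ consist of $\xi$ followed by the remaining coordinates of $U$. In this proof $a,b,c$ range over $1,\dots,d$, while $i,j,l$ range over all indices of $V$. The $V_j$ are centered and uncorrelated. Their standard deviations satisfy $\sigma_a=1$, and $\eps^2\le\sigma_j\le C\eps$ for $j>d$. Let $V^0=(\sigma_j\omega_j)_j$, where $\omega$ is a standard Gaussian vector independent of $g$. Put $S_{abc}=\E\xi_a\xi_b\xi_c$ and
\[
\tilde\sq_c(x)=\tfrac16\sum_{a,b}S_{abc}(x_ax_b-\mathbf 1_{a=b}),\qquad\tilde\sq_j=0\quad(j>d).
\]
It suffices to prove that
\begin{equation}\label{eq:goal}
|S|\le C\eps,\qquad\W_p\big(V,V^0+\tilde\sq(V^0)\big)\le C\eps^2.
\end{equation}
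Indeed, by gluing conditional laws, a coupling of these two vectors extends to a coupling of $\Theta_0$ and $\omega$. Set $\zeta=(\omega_a)_{a\le d}$, $Z=\Sigma^{1/2}\zeta$ and $G=\sqrt\Lambda(B\zeta+U^0)$. Here $U^0$ has the coordinates $V^0_j$, $j>d$, together with independent Gaussian variables in place of the discarded ones. Since $\sq(Z)=\Sigma^{1/2}(\tilde\sq_c(V^0))_c$ and $\|B(\xi-\zeta)\|_p\le C\eps^2$, the proposition follows.

\emph{Step 2: bounds on the Stein kernels.} Define
\[
\delta_{ij}=\Gamma(V_i,V_j)-\Cov(V_i,V_j),\qquad\delta_{abj}=\Gamma(\delta_{ab},V_j)-\mathbf 1_{j\le d}\Cov(\delta_{ab},V_j).
\]
For every fixed $q$, Lemma \ref{lem:gamma} gives
\begin{equation}\label{eq:d2}
\|\delta_{ab}\|_{1,q}\le C\eps,\qquad\|\delta_{ij}\|_{1,q}\le C\eps^2\max\{\sigma_i,\sigma_j\}\quad\text{if }\max\{i,j\}>d.
\end{equation}
The function $\delta_{ab}$ is local of order $2$, so the same lemma gives $\|\delta_{abc}\|_{1,q}\le C\eps^2$. For $j>d$, the mean of $\delta_{abj}$ is at most $C\eps\sigma_j$ in absolute value, and its centered part has norm at most $C\eps^3\le C\eps\sigma_j$. Thus, for all $j$,
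\begin{equation}\label{eq:d3}
\|\delta_{abj}\|_{1,q}\le C\eps\min\{\eps,\sigma_j\}.
\end{equation}
Finally, \eqref{eq:cov} and the product rule give
\begin{equation}\label{eq:S}
S_{abc}=\E\,\Gamma(\xi_a,\xi_b\xi_c)=\Cov(\delta_{ab},\xi_c)+\Cov(\delta_{ac},\xi_b).
\end{equation}
In particular $|S|\le C\eps$.

\emph{Step 3: two integrations by parts.} For $u\in[0,1)$ let $V^u=uV+\bar uV^0$. The test functions $h,\phi$ below are smooth with polynomially bounded derivatives, and they and their derivatives are evaluated at $V^u$. If $X=X(g,\omega)$ is a polynomial in $\omega$, then
\begin{equation}\label{eq:ibp1}
\E[X\,\partial_j\phi]=\frac1{\bar u\sigma_j}\,\E\big[(\omega_jX-\partial_{\omega_j}X)\,\phi\big].
\end{equation}
In the first $d$ directions there is a second formula, with no factor $1/\bar u$. For $X=X(g)$,
\begin{equation}\label{eq:ibp2}
\E[X\,\partial_a\phi]=\E\big[\big(XV^u_a-u\Gamma(\xi_a,X)\big)\phi\big]-u^2\sum_l\E[X\delta_{al}\,\partial_l\phi].
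\end{equation}
To obtain it, add the identity $\E[\bar u\omega_aX\phi]=\bar u^2\E[X\partial_a\phi]$ to the following consequence of \eqref{eq:cov}:
\[
\E[u\xi_aX\phi]=u\,\E[\Gamma(\xi_a,X)\phi]+u^2\sum_l\E[X\,\Gamma(\xi_a,V_l)\,\partial_l\phi].
\]

Call a linear functional of $h$ \emph{negligible} if it equals $\E\ip{w_u,\nabla h}$, where $w_u$ does not depend on $h$ and, for every fixed $q$,
\begin{equation}\label{eq:negl}
\|w_u\|_q\le C\big(\eps^2/\bar u+\eps^3/\bar u^2\big).
\end{equation}
All the $w_u$ constructed below are continuous in $u$. We write $\simeq$ for equality up to a negligible functional. We claim that, for $X=X(g)$,
\begin{equation}\label{eq:claim}
\|X\|_{1,q}\le C\eps\min\{\eps,\sigma_j\}\ \text{ for every fixed }q\quad\Longrightarrow\quad\E[X\,\partial_{abj}h]\simeq0.
\end{equation}
Apply \eqref{eq:ibp2} with $\phi=\partial_{bj}h$. In the first term, the coefficient of $\partial_{bj}h$ and its derivative in $\omega_b$ are $O(\eps^2)$ in every $L^q$, because $\|\sR\xi_a\|_q\le C$. This term is negligible by \eqref{eq:ibp1} in the direction $b$. For the other terms, \eqref{eq:d2} gives $\|X\delta_{al}\|_q\le C\eps^3$ if $l\le d$, and $\|X\delta_{al}\|_q\le C\eps^3\sigma_j$ if $l>d$. In both cases
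\[
\|X\delta_{al}\|_q\le C\eps^3\max\{\sigma_j,\sigma_l\}.
\]
Apply \eqref{eq:ibp1} twice to $\E[X\delta_{al}\partial_{lbj}h]$: once in the direction $b$, and once in whichever of $j,l$ has the larger standard deviation. The resulting coefficient is $O(\eps^3/\bar u^2)$. This proves \eqref{eq:claim}.

\emph{Step 4: the velocity of the interpolation.} By \eqref{eq:cov} and \eqref{eq:ibp1},
\[
\frac{\mathrm d}{\mathrm du}\E h(V^u)=\sum_i\E\Big[\Big(V_i-\frac u{\bar u}\sigma_i\omega_i\Big)\partial_ih\Big]=u\sum_{i,j}\E[\delta_{ij}\,\partial_{ij}h].
\]
The terms with $\max\{i,j\}>d$ are negligible, by \eqref{eq:d2} and by \eqref{eq:ibp1} in the direction with the larger standard deviation. In the other terms $\delta_{ab}$ is centered, and we apply \eqref{eq:cov} again. With \eqref{eq:d3}, \eqref{eq:claim} and \eqref{eq:S}, this gives
\[
\frac{\mathrm d}{\mathrm du}\E h(V^u)\simeq u^2\sum_{a,b,j}\E[\Gamma(\delta_{ab},V_j)\,\partial_{abj}h]\simeq\frac{u^2}2\sum_{a,b,c}S_{abc}\,\E[\partial_{abc}h].
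\]
Now use \eqref{eq:ibp2} with $X=1$, first in the direction $a$ with $\phi=\partial_{bc}h$, and then in the direction $b$ with $\phi(x)=x_a\partial_ch(x)$:
\begin{align*}
\E[\partial_{abc}h]={}&\E\big[(V^u_aV^u_b-\mathbf 1_{a=b})\,\partial_ch\big]-u^2\sum_l\E[\delta_{al}\,\partial_{bcl}h]\\
&-u^2\sum_l\E\big[\delta_{bl}(\mathbf 1_{l=a}\partial_ch+V^u_a\partial_{lc}h)\big].
\end{align*}
After multiplication by $S_{abc}$, both sums are negligible. For the first, apply \eqref{eq:claim} with $X=S_{abc}\delta_{al}$ and $j=l$. For the second, note that $\|S_{abc}\delta_{bl}\|_q\le C\eps^2$, and remove the second derivative by \eqref{eq:ibp1} in the direction $c$. We conclude that, with $w_u$ as in \eqref{eq:negl},
\begin{equation}\label{eq:velV}
\frac{\mathrm d}{\mathrm du}\E h(V^u)=\E\ip{3u^2\tilde\sq(V^u)+w_u,\nabla h(V^u)}.
\end{equation}

\emph{Step 5: conclusion.} Let $X_u=V^u+(1-u^3)\tilde\sq(V^u)$, and let $\tilde\sq'$ be the Jacobian of $\tilde\sq$. Apply \eqref{eq:velV} to the function $x\mapsto h(x+(1-u^3)\tilde\sq(x))$. The term $3u^2\tilde\sq$ cancels against the explicit derivative in $u$, and $X_u$ has velocity
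\[
w_u+(1-u^3)\,\tilde\sq'(V^u)\big(3u^2\tilde\sq(V^u)+w_u\big).
\]
Since $|S|\le C\eps$ and $\|V^u\|_q\le C$, this also satisfies \eqref{eq:negl}. Let $u_*=\sqrt{1-\eps^4}$. Lemma \ref{lem:vel} gives
\[
\W_p(X_0,X_{u_*})\le C\eps^2+C\eps^3\log(2/\eps^2)\le C\eps^2.
\]
Finally $\|X_{u_*}-V\|_p\le C\eps^2$, because $\bar u_*=\eps^2$ and $1-u_*\le\eps^4$. This proves \eqref{eq:goal}.
\end{proof}

\section{Convergence of the trained network}\label{sec:train}

By monotonicity in $p$, we may assume $p\ge2$ in this section.

\subsection{The expansion of the trajectory}\label{sub:exp}
We combine the usual lazy-training argument \cite{COB} with the first level of the neural tangent hierarchy \cite{HY}. Set $E_t=\hat K(\Theta_t)-K$ and
\[
\Xi=1+|r_0|+\frac{|E_0|}{\eps\sqrt\Lambda}+\frac{|\hat T(\Theta_0)-T|}{\eps^2\sqrt\Lambda}.
\]
By Lemma \ref{lem:conc}, $\|\Xi\|_q\le C$ for every fixed $q$.

\begin{lem}\label{lem:dyn}
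If $c_0$ is a small enough constant, then on the event $\mathcal E$ of Lemma \ref{lem:conc},
\[
\sup_{t\ge0}|r_t-A_tr_0-\Psi_t(r_0,E_0)|\le C\rho^2\,\Xi^3.
\]
\end{lem}
\begin{proof}
On $\mathcal E$, the $n$-th singular value of $\iota^TJ(\Theta_0)$ is at least $\sqrt{(1-c_0)\lambda}$. As long as that of $\iota^TJ(\Theta_t)$ is at least $\sqrt\lambda/2$, we have
\[
\frac{\mathrm d}{\mathrm dt}|\Pi r_t|^2=-2|\dot\Theta_t|^2,\qquad|\dot\Theta_t|\ge\frac{\sqrt\lambda}2|\Pi r_t|.
\]
It follows that
\begin{equation}\label{eq:lazy}
|\Pi r_t|\le|r_0|e^{-\lambda t/4},\qquad\int_0^t|\dot\Theta_\tau|\de\tau\le\frac{2|r_0|}{\sqrt\lambda}.
\end{equation}
Hence $|J(\Theta_t)-J(\Theta_0)|\le C\eps|r_0|/\sqrt\lambda\le Cc_0\sqrt\lambda$. For small $c_0$, the singular value stays above $\frac34\sqrt\lambda$. By continuity, \eqref{eq:lazy} holds for all $t$, and $|J(\Theta_t)|\le2\sqrt\Lambda$. Integrating \eqref{eq:grads} along the trajectory gives
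\[
|E_t|\le C\eps\sqrt\Lambda\,\Xi,\qquad|\hat T(\Theta_t)-T|\le C\eps^2\sqrt\Lambda\,\Xi.
\]
Let $e_t=r_t-A_tr_0$. By \eqref{eq:flow} and Duhamel's formula, $e_t=-\int_0^tA_{t-\tau}E_\tau\Pi r_\tau\de\tau$. From \eqref{eq:At} and \eqref{eq:lazy} we get
\[
\int_0^\infty|\Pi e_t|\de t\le C\eps\sqrt\Lambda\,\lambda^{-2}\,\Xi^2.
\]
Let $E'_\tau=E_0-T[\int_0^\tau\Pi A_ur_0\de u]$. The last equation of \eqref{eq:flow} and the bound $|T|\le C\eps\Lambda$ give
\[
|E_\tau-E'_\tau|=\Big|\int_0^\tau\big((\hat T(\Theta_u)-T)[\Pi r_u]+T[\Pi e_u]\big)\de u\Big|\le C\eps^2\Lambda^{3/2}\lambda^{-2}\,\Xi^2.
\]
Finally,
\[
e_t-\Psi_t(r_0,E_0)=-\int_0^tA_{t-\tau}\big((E_\tau-E'_\tau)\Pi A_\tau r_0+E_\tau\Pi e_\tau\big)\de\tau.
\]
The norm of this is at most $C\sqrt{\kb}\,\eps^2(\Lambda^{3/2}\lambda^{-3}+\Lambda\lambda^{-2})\,\Xi^3\le C\kb^2\eps^2\,\Xi^3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exp}]
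The vector $v=\int_0^\tau\Pi A_ur\de u=\iota K_X^{-1}(I-e^{-\tau K_X})\iota^Tr$ satisfies $\ip{v,Kv}\le|r|^2/\lambda$. By Lemma \ref{lem:conc}, $|T[v]|\le C\eps\sqrt{\kb}\,|r|$. Together with \eqref{eq:At}, this shows that $\Psi_t$ is a homogeneous quadratic polynomial in the pair
\[
\big(r,\ E/(\eps\sqrt\Lambda)\big)
\]
whose coefficients are bounded by $C\rho$, uniformly in $t$. Since also $\|\sup_t|A_t\sq(Z)|\|_p\le C\sqrt{\kb}\,\eps$, we obtain $\|\sup_t|Q_t|\|_p\le C\rho$.

Use the coupling of Proposition \ref{prop:init} with exponent $2p$. The pairs associated with $(r_0,E_0)$ and $(Z-y,G)$ are bounded in $L^{2p}$, and they differ by at most $C\eps$ in $L^{2p}$. Therefore
\[
\Big\|\sup_t|y+A_tr_0+\Psi_t(r_0,E_0)-Z_t-Q_t|\Big\|_p\le C\sqrt{\kb}\,\eps^2+C\rho\eps\le C\rho^2.
\]
Together with Lemma \ref{lem:dyn}, this gives the required bound on $\mathcal E$.

On $\mathcal E^c$ we use $|F(\Theta)|\le\sqrt d\,m/N$. This bound and A\ref{A2} imply $N\le Cm$, while $\rho\le1$ implies $1\le\kb\le N$. Hence $\sup_t|F(\Theta_t)-Z_t-Q_t|$ has $L^{2p}$ norm at most $Cm$. By Cauchy--Schwarz, Lemma \ref{lem:conc} and A\ref{A3}, the contribution of $\mathcal E^c$ is at most $Cme^{-c/\rho^2}\le Ce^{1/\rho-c/\rho^2}\le C\rho^2$.
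\end{proof}

\subsection{The effect of the kernel fluctuations}\label{sub:upper}
The next lemma shows that a centered random perturbation of a linear map acts on a Gaussian law only at second order. Its constant does not depend on the linear map.

\begin{lem}\label{lem:pert}
Let $r=Z-y$ and let $A$ be a deterministic invertible matrix. Let $M,M'$ be centered, jointly Gaussian $d\times d$ matrices independent of $Z$. Then
\[
\W_p\big((A+M'+M)r,\ (A+M')r\big)\le C\,\|A^{-1}M\|_2\,\big(\|M\|_2+\|M'\|_2\big).
\]
\end{lem}
\begin{proof}
Let $B=A^{-1}M$, $b=\|B\|_2$ and $\mu=\|M\|_2+\|M'\|_2$. If $b\ge1$, the bound $\|Mr\|_p\le C\mu$ is enough, so assume $b<1$. Write $M$ and $M'$ as linear functions of a standard Gaussian vector $\omega$ of dimension at most $2d^2$. Then $B=\sum_\alpha\omega_\alpha B_\alpha$ with $|B_\alpha|\le b$. Set
\[
X_u=(A+M')e^{uB}r=Ar+\Big(M\sum_{k\ge0}\frac{u^{k+1}B^k}{(k+1)!}+M'e^{uB}\Big)r.
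\]
The second expression shows that $\|X_1-(A+M'+M)r\|_p\le Cb\mu$, and that $|\partial_{\omega_\alpha}X_u|\le C\mu e^{C|\omega|}|r|$ for $u\in[0,1]$. Put $\pi_\alpha=\ip{B_\alpha r,\Sigma^{-1}Z}-\operatorname{tr}B_\alpha$. Integrating by parts first in $Z$ and then in $\omega_\alpha$, we find
\[
\frac{\mathrm d}{\mathrm du}\E h(X_u)=\E\ip{Br,\nabla_r[h(X_u)]}=\sum_\alpha\E[\omega_\alpha\pi_\alpha h(X_u)]=\sum_\alpha\E\big[\pi_\alpha\ip{\partial_{\omega_\alpha}X_u,\nabla h(X_u)}\big].
\]
Thus $X_u$ has a velocity of $L^p$ norm at most $Cb\mu$, and Lemma \ref{lem:vel} concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
The matrix $G^\circ=G-\E[G\mid Z]$ is independent of $Z$, and $\|G^\circ\|_2\le C\eps\sqrt\Lambda$. With $r=Z-y$,
\[
Q_t=\E[Q_t\mid Z]+Mr,\qquad M=-\int_0^tA_{t-\tau}G^\circ\Pi A_\tau\de\tau.
\]
The first term is a polynomial of degree at most $2$ in $Z$, so its $L^p$ norm is at most $C\beta_t$. By Theorem \ref{thm:exp}, it remains to compare $(A_t+M)r$ with $A_tr$. By \eqref{eq:At}, $\|M\|_2\le C\rho$.

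On the test inputs, $\Pi^\perp(A_t+M)r=\Pi^\perp(A_t+\Pi^\perp M)r$ and $A_t^{-1}\Pi^\perp M=\Pi^\perp M$. Lemma \ref{lem:pert} with $M'=0$ gives \eqref{eq:uptest}.

For \eqref{eq:upall}, write $A_t=P_0+He^{-tK_X}\iota^T$ with $P_0=I-H\iota^T$. Then $A_tP_0=P_0$ and $A_tHv_i=e^{-\lambda_it}Hv_i$. Accordingly $M=M_0+M_1+\dots+M_n$, where
\begin{equation}\label{eq:Mi}
M_0=-P_0G^\circ\int_0^t\Pi A_\tau\de\tau,\qquad M_i=-\sum_{j=1}^n\phi_{ij}\,\ip{\iota v_i,G^\circ\iota v_j}\,(Hv_i)(\iota v_j)^T,
\end{equation}
and $\phi_{ij}=\int_0^te^{-(t-\tau)\lambda_i-\tau\lambda_j}\de\tau\le\phi_{i1}$. We have
\[
A_t^{-1}M_0=M_0,\qquad\|M_0\|_2\le C\rho,\qquad A_t^{-1}M_i=e^{\lambda_it}M_i,\qquad\|M_i\|_2\le C\rho\lambda\phi_{i1}.
\]
Moreover, $\lambda\phi_{i1}\le\lambda te^{-\lambda t}$ for all $i$, and $\lambda\phi_{i1}\le2e^{-\lambda t}$ if $\lambda_i>\frac32\lambda$. Let $M_{\rm slow}$ be the sum of the $M_i$ with $i\ge1$ and $\lambda_i\le\frac32\lambda$, and let $M_{\rm fast}$ be the sum of those with $\lambda_i>\frac32\lambda$. We remove the three parts of $M$ in turn by Lemma \ref{lem:pert}, taking as $M'$ the sum of the parts that remain.

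Removing $M_0$ costs at most $C\rho^2$. Removing $M_{\rm slow}$ then costs at most
\[
C\,\big(\rho\lambda t\,e^{\lambda t/2}\big)\big(\rho\lambda t\,e^{-\lambda t}\big)\le C\rho^2.
\]
Removing $M_{\rm fast}$ costs at most $C\rho^2e^{(\lambda_n-2\lambda)t}$. It also costs at most $\|M_{\rm fast}r\|_p\le C\rho e^{-\lambda t}$. This proves \eqref{eq:upall}.

If $\kappa\le2$, the minimum in \eqref{eq:upall} is at most $\rho^2$. If $\kappa>2$, it is largest when $e^{(\lambda_n-\lambda_1)t}=1/\rho$, where it equals $\rho^{\kappa/(\kappa-1)}$. This proves \eqref{eq:upodd}.
\end{proof}

\subsection{The leading term of the distance}\label{sub:lead}

\begin{proof}[Proof of Theorem \ref{thm:lead}]
If $v=\Pi^\perp v$, then $|A_t^Tv|\ge|\Pi^\perp A_t^Tv|=|v|$ by \eqref{eq:At}. This proves the last assertion. In the rest of the proof, constants may depend on $\eta$ and $\kb$. Both quantities to be compared are $O(\rho)$, so we may assume that $\rho$ is small.

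Let $X=PZ_t-\E PZ_t$. Its covariance $\Sigma_X$ lies between $\eta I$ and $C\kb I$. By Theorem \ref{thm:exp}, it suffices to show that $\W_2(X+PQ_t,X)=\Delta_t+O(\rho^2)$. The pair $(Z,G)$ is a linear function of $X$ and of an independent standard Gaussian vector $\omega$ of dimension at most $d+d^2$. Write
\[
PQ_t=\nabla\varphi(X)+R(X,\omega),
\]
where $\nabla\varphi(X)$ is the projection in the statement and $\varphi(0)=0$. Both terms are polynomials of degree at most $2$ with $L^2$ norm $O(\rho)$, so their coefficients are $O(\rho)$.

We first show that $R$ has no effect at first order. Let $\pi=\ip{R,\Sigma_X^{-1}X}-\operatorname{div}_XR$, so that $\E[\pi k]=\E\ip{R,\nabla_Xk}$ for test functions $k(X,\omega)$. The polynomial $\E[\pi\mid X]$ has degree at most $3$. By the choice of $\varphi$ it is orthogonal to all such polynomials, so it vanishes. Applying \eqref{eq:cov} in the variable $\omega$, we obtain
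\[
\E\ip{R,\nabla_Xk}=\E[\pi k]=\E\ip{R',\nabla_\omega k},
\]
where $R'=\sR\pi$ is a polynomial with coefficients $O(\rho)$. For $k=h(X+uR)$ this reads
\[
\frac{\mathrm d}{\mathrm du}\E h(X+uR)=u\,\E\ip{(\partial_\omega R)R'-(\partial_XR)R,\ \nabla h(X+uR)}.
\]
Lemma \ref{lem:vel} gives $\W_4(X+R,X)=O(\rho^2)$. Let $\mathcal T(x)=x+\nabla\varphi(x)$. Then $\|X+PQ_t-\mathcal T(X+R)\|_2=O(\rho^2)$. Since $|\mathcal T(x)-\mathcal T(x')|\le C(1+|x|+|x'|)|x-x'|$, Cauchy--Schwarz gives $\W_2(\mathcal T(X+R),\mathcal T(X))=O(\rho^2)$.

It remains to compute $\W_2(\mathcal T(X),X)$. Fix $\chi\in C_c^\infty$ equal to $1$ on the unit ball, and let $\tilde\varphi(x)=\chi(\sqrt\rho\,x)\varphi(x)$. Then $|\nabla^2\tilde\varphi|\le C\sqrt\rho\le1$, and the Gaussian tail gives $\|\nabla\tilde\varphi(X)-\nabla\varphi(X)\|_2=O(\rho^2)$. The map $x\mapsto x+\nabla\tilde\varphi(x)$ is the gradient of a convex function, so it is optimal for $\W_2$ \cite[Theorem 2.12]{Vil}. Hence
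\[
\W_2(\mathcal T(X),X)=\|\nabla\tilde\varphi(X)\|_2+O(\rho^2)=\Delta_t+O(\rho^2).\qedhere
\]
\end{proof}

\section{Lower bounds}\label{sec:lower}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
(i) We may assume $\gamma>0$. Let $z_j=\ip{\iota v_j,Z}$. Since the network is odd, $Q_t=M(Z-y)$ and $G^\circ=G$. By \eqref{eq:Mi} and $\iota^TP_0=0$, we have $\ip{\iota v_n,Z_t+Q_t-\E Z_t}=a+\zeta$, where
\[
a=e^{-\lambda_nt}z_n,\qquad\zeta=-\sum_j\phi_{nj}\,\ip{\iota v_n,G\iota v_j}\,(z_j-\ip{v_j,Y}).
\]
Given $Z$, the variable $\zeta$ is a centered Gaussian. Call its standard deviation $\varsigma(Z)$. Since $(\lambda_n-\lambda_1)t\ge1$, we have $\phi_{n1}\ge e^{-\lambda_1t}/(2\lambda_n)$. For fixed $z_2,\dots,z_n$, the number $\varsigma(Z)$ is the norm of an affine function of $z_1$ with values in $L^2$, whose slope has norm $\phi_{n1}\lambda_n\gamma$. Therefore
\[
\varsigma(Z)\ge\tfrac12\gamma e^{-\lambda_1t}\,|z_1-z_*|
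\]
for some function $z_*$ of $z_2,\dots,z_n$. Given these variables, $z_1$ is Gaussian with variance at least $|\Sigma^{-1}|^{-1}$. So, with conditional probability at least $1/2$, we have $\varsigma(Z)\ge\varsigma_0:=c\gamma e^{-\lambda_1t}$.

For a standard Gaussian $\omega$ and fixed $a,\varsigma$, we have $\E|a+\varsigma\omega|-|a|=2\,\E(\varsigma\omega-|a|)_+$. This is nonnegative, and it is at least $c\varsigma_0$ when $|a|\le\varsigma_0\le\varsigma$. Consequently
\begin{equation}\label{eq:gap}
\E|a+\zeta|-\E|a|\ge c\,\varsigma_0\,\mathbb P(|a|\le\varsigma_0)\ge c\min\{\varsigma_0,\ \varsigma_0^2e^{\lambda_nt}\}.
\end{equation}
To pass to the truncated distance, let $h(x)=s(1-e^{-|x|/s})$, which satisfies $|h(x)-h(x')|\le\min\{|x-x'|,s\}$. The function $k(x)=|x|-h(x)$ is $C^2$ with $0\le k''\le1/s$. Since $\E[\zeta\mid Z]=0$,
\[
\E k(a+\zeta)-\E k(a)\le\frac{\E\zeta^2}{2s}\le\frac{C\rho^2}s.
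\]
Subtracting this from \eqref{eq:gap} gives a lower bound for $\E h(a+\zeta)-\E h(a)$, and hence for $\dW(Z_t+Q_t,Z_t)$. Theorem \ref{thm:exp} and the triangle inequality give (i).

(ii) Take one layer, with Pauli generators $\sigma_x$ and observables $\sigma_z$. After the rotation, the qubit $k$ has Bloch vector $(0,-\sin2\theta_k,\cos2\theta_k)$. An input-dependent one-qubit gate lets us measure this vector along any unit direction. We can therefore arrange that
\[
\big(f_k(\Theta,x_a)\big)_{a=1,2,3}=\begin{cases}(\kappa^{-1/2}\cos2\theta_k,\ \sin2\theta_k,\ 0)&\text{if }k\le m/2,\\(0,\ 0,\ \cos2\theta_k)&\text{if }k>m/2.\end{cases}
\]
This network is odd, and $\cM=\cN=1$. With $N=\sqrt m/2$ we get $\Sigma=\operatorname{diag}(1/\kappa,1,1)$, $K=4\Sigma$ and $\rho=2\kappa/\sqrt m$. Thus A\ref{A3} holds for large $m$, and Theorem \ref{thm:upper} gives the upper bound.

The parameters with $k>m/2$ do not move during training. So $F_3(\Theta_t)=F_3(\Theta_0)$, while the third coordinate of $Z_t$ is standard Gaussian. By independence,
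\[
\E\cos F_3=\Big(1-\frac1m+\frac1{4m^2}+O(m^{-3})\Big)^{m/2}=e^{-1/2}\Big(1-\frac1{8m}+O(m^{-2})\Big).
\]
Since $|\cos x-\cos x'|\le\max\{1,2/s\}\min\{|x-x'|,s\}$, it follows that $\dW(F(\Theta_t),Z_t)\ge c_s/m$ for all $t$. If $\kappa\le2$ or $t\le1/\lambda_1$, the minimum in the statement is $O(1/m)$, and we are done. Otherwise, note that
\[
\hat K_{12}=-\frac8{m\sqrt\kappa}\sum_{k\le m/2}\sin4\theta_k,\qquad\text{so that}\qquad\gamma=\frac1{\sqrt{\kappa m}}.
\]
Adding a large multiple of the bound $\dW\ge c_s/m$ to the bound of (i) absorbs the term in $\rho^2$ and proves (ii).

(iii) Split the qubits into triples and measure $\sigma_z$ on each qubit. In the first layer, use the generators $\sigma_x,\sigma_x,\sigma_z$, followed by a CNOT from the first qubit of the triple to the third. In the second layer, use the generator $\sigma_z$ on every qubit, followed by a CNOT from the second qubit to the third. The three expectation values are $c_1$, $c_2$ and $c_1c_2$, where $c_i=\cos2\theta_i$. They are centered, and their sum has variance $5/4$ and third moment $3/2$.

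Choosing $N^2=5m/12$ gives $\Sigma=1$ and $\E F^3=6/(5N)$. Hence $Q_0=\sq(Z)=(Z^2-1)/(5N)$, which is the derivative of a cubic polynomial. Theorem \ref{thm:lead} applies with $\Delta_0=\sqrt2/(5N)=\sqrt{24/(125m)}$.
\end{proof}

\section{Conclusions}\label{sec:concl}

Up to an error $O(\rho^2)$, the training trajectory of a wide quantum neural network is a quadratic polynomial of Gaussian variables. This determines the finite-width corrections asked for in \cite{MGPD}. Where the limit is nondegenerate, the leading term of the distance is given by three tensors computed at initialization, and it vanishes for odd networks. On the training inputs, where the limit degenerates, the best time-uniform exponent for odd networks is set by the condition number of the tangent kernel.

Several questions remain open.
\begin{itemize}
\item Unlike \cite{MGPD}, we have not made the dependence of the constants on the number of inputs explicit. Rates for infinite input spaces would require control of this dependence.
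\item Our examples show that the powers of $m$ are optimal at bounded depth. We do not claim that the powers of the light-cone sizes in $\rho^2$ are optimal.
\item For odd networks, the coefficient of $1/m$ in the distance is not identified. Finding it would require one more order in Proposition \ref{prop:init} and Lemma \ref{lem:dyn}.
\end{itemize}

\end{document}
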